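# Bounded variation of optimal controls for some nonconvex problems with Hamiltonians uniformly concave in the state.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform concavity in the state is known to yield optimal controls for some nonconvex problems governed by nonlinear processes. We show that it also limits their oscillation. We assume that state and control are additively separated, that the data are twice continuously differentiable in the state, and that the control terms satisfy a Lipschitz condition in time or space. The control set may be any compact set, and the data need only be continuous in the control. For ordinary differential equations in $\mathbb R^n$, consider an interval on which the state Hessian of the Hamiltonian is negative definite along an optimal process. There the control term of the equation is locally of bounded variation, except at no more than $n$ times. For a scalar semilinear elliptic equation in $N$ variables, the exceptional points in the region of concavity are isolated, and there are none if $N\ge4$. Examples show that both $n$ and $4$ are sharp.

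**Key words.** optimal control, nonconvex problems, Young measures, chattering, bounded variation, second-order conditions.

**Mathematics Subject Classification.** 49N60, 49K15, 49K20, 49J45.

## 1. Introduction.

A nonconvex control problem loses its solutions when ever faster oscillation pays. Concavity in the state removes this incentive. For instance, the problem

$$
(1.1)\quad\begin{cases}\text{Minimize}&\displaystyle\int_0^T h(u(t))-|y(t)|^2\,\mathrm dt\\ \text{subject to}&\dot y=u,\quad y(0)=0,\quad u(t)\in S\end{cases}
$$

has a solution for every compact $S\subset\mathbb R^n$ and every continuous $h$; cf. Cellina and Colombo [7] and Balder [3]. Roubíček [13] proved that existence survives a nonlinearity in the state equation if the uniform concavity of the cost outweighs it. The controls obtained in these works are only known to be measurable. This suggests two questions:

- How much can an optimal control oscillate if the problem is uniformly concave in the state?
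- What remains of the answer if concavity holds only in a part of the domain, or if the end point is fixed?

The maximum principle alone does not answer them. It describes the control as a selection of a set-valued map, which is as rough as $S$ and $h$ permit. Even a scalar bang-bang control may switch infinitely often, as in Fuller's example [10].

The regularity results known to us require special structure. Boarotto and Sigalotti [4] treat generic single-input systems. Agrachev and Gamkrelidze [1] limit switchings of bang-bang extremals by second-order conditions. The recent theory of Agrachev and Motta [2] covers some nonconvex Lagrangians, but assumes finitely many regular arcs. Caponigro et al. [6] enforce bounded variation by a penalty.

For elliptic equations, Buttazzo, Casado-Díaz and Maestre [5] obtain $BV$ regularity of scalar optimal potentials under structural conditions on the control cost. Ferreri, Mazari-Fouquer and Prunier [9] prove finer free-boundary results for a class of bilinear problems with scalar controls. We know of no earlier bound on the variation for an arbitrary compact control set and an arbitrary continuous control cost.

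In Section 2 we strengthen the concavity condition of [13] by a positive margin and assume the regularity (2.1)–(2.2). Proposition 1 then bounds the variation on $(0,t)$ by $C/(T-t)$. In particular, *every solution of (1.1) has bounded variation on $(0,t)$ for all $t<T$, with a bound independent of $h$*. Proposition 2 shows that an interval of merely local concavity contains at most $n$ exceptional times. Section 3 treats the classical problem with fixed ends, where an exceptional time can occur even for autonomous data. Section 4 deals with elliptic equations.

The proofs exchange control values between nearby points. If the variation is infinite near a point, such exchanges produce impulses of both signs at negligible cost, and concavity turns these impulses into a gain. Several ingredients are borrowed. The increment formula is that of [13], and the count of exceptional points is a Morse-index argument in the spirit of [1]. Measures serve as directions of second variations in Christof and Wachsmuth [8]. The idea that minimality restricts an unstable interface appears in Monneau and Weiss [12].

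## 2. Main results.

Let $S\subset\mathbb R^m$ be nonempty and compact. We consider

$$
(\mathsf P)\quad\begin{cases}\text{Minimize}&\displaystyle\varphi(y(T))+\int_0^T g(t,y(t))+h(t,u(t))\,\mathrm dt&\text{(cost functional)}\\ \text{subject to}&\dot y=G(t,y)+H(t,u),\quad y(0)=0,&\text{(state equation)}\\ &u(t)\in S\ \text{ for a.a. }t,&\text{(control constraints)}\end{cases}
$$

with $y(t)\in\mathbb R^n$. Primes denote derivatives with respect to the state variable $r$. We assume

$$
(2.1)\quad \varphi\in C^2,\qquad g,g',g'',G,G',G''\text{ continuous on }[0,T]\times\mathbb R^n,\qquad |G(t,r)|\le C(1+|r|).
$$

The functions $h$ and $H$ are continuous on $[0,T]\times S$. For $s,\tilde s\in S$ write $[F](t):=F(t,\tilde s)-F(t,s)$. We require, for all $s,\tilde s,t_1,t_2$ and for both $F=h$ and $F=H$,

$$
(2.2)\quad |H(t_1,s)-H(t_2,s)|\le L|t_1-t_2|,\qquad \big|[F](t_1)-[F](t_2)\big|\le L|t_1-t_2|\,\big|[H](t_1)\big|.
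$$

If $h$ and $H$ do not depend on $t$, this holds with $L=0$. It also holds if $H(t,s)=s$ and $\partial h/\partial t$ is Lipschitz in $s$, uniformly in $t$.

A relaxed control is a weakly measurable family $\nu=\{\nu_t\}$ of probability measures on $S$. Its state and its cost $\Phi(\nu)$ are obtained by integrating $H$ and $h$ against $\nu_t$. The minimum of $\Phi$ is attained and equals $\inf(\mathsf P)$; see Warga [14]. Hence every solution of $(\mathsf P)$ is an optimal relaxed control.

From now on, $\nu$ is *any* optimal relaxed control, $y$ is its state, and

$$v(t):=\int_S H(t,s)\,\nu_t(\mathrm ds).$$

For an ordinary control, $v(t)=H(t,u(t))$. We introduce the adjoint state, the control part of the Hamiltonian, and the state Hessian of the Hamiltonian:

$$
(2.3)\quad\begin{aligned}&\dot\lambda=-\lambda G'(t,y)-g'(t,y),\qquad\lambda(T)=\varphi'(y(T)),\\ &\mathcal H(t,s):=h(t,s)+\lambda(t)H(t,s),\qquad P(t):=g''(t,y(t))+\lambda(t)G''(t,y(t)).\end{aligned}
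$$

For another relaxed control $\tilde\nu$, put

$$z:=\tilde y-y,\qquad d:=\tilde v-v,\qquad e(t):=\int_S\mathcal H(t,s)\,(\tilde\nu_t-\nu_t)(\mathrm ds).$$

Let $R_g:=g(t,\tilde y)-g(t,y)-g'(t,y)z$, and define $R_G$ and, at $t=T$, $R_\varphi$ in the same way. Integrating the derivative of $\lambda z$, as in [13; Lemma 1], gives

$$
(2.4)\quad 0\le\Phi(\tilde\nu)-\Phi(\nu)=\int_0^T e\,\mathrm dt+\int_0^T R_g+\lambda R_G\,\mathrm dt+R_\varphi .
$$

Apply this to $\nu+\varepsilon\mathbf 1_E(\tilde\nu-\nu)$ with $E$ measurable. The remainders are $O(\varepsilon^2)$, so we obtain the minimum principle

$$
(2.5)\quad e\ge0\ \text{ a.e., for every }\tilde\nu .
$$

Equivalently, $\nu_t$ is carried by the minimizers of $\mathcal H(t,\cdot)$ for a.a. $t$.

The next three lemmas use only (2.2), (2.5) and the local Lipschitz continuity of $\lambda$. With Section 4 in mind, we state them for a variable $x$ in an open set $\Omega\subset\mathbb R^N$. In this section, $\Omega=(0,T)$. For a ball $B\Subset\Omega$ and a small vector $\tau$, let

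$$
\Theta(B,\tau):=\int_B\int_S\int_S|H(x,\tilde s)-H(x,s)|\,\nu_{x+\tau}(\mathrm d\tilde s)\,\nu_x(\mathrm ds)\,\mathrm dx .
$$

We call a point *regular* if it is the centre of a ball $B$ with $\liminf_{\varepsilon\downarrow0}\Theta(B,\varepsilon a)/\varepsilon<\infty$ for every coordinate vector $a$. Otherwise we call it *singular*.

**Lemma 1.** *Near a regular point, $v$ has bounded variation, and $h(x,\cdot)$ and $H(x,\cdot)$ are constant on $\operatorname{supp}\nu_x$ for a.a. $x$. More precisely, the distributional derivatives of $v$ satisfy*

$$
(2.6)\quad |D_av|(B)\le L|B|+\liminf_{\varepsilon\downarrow0}\Theta(B,\varepsilon a)/\varepsilon .
$$

*Proof.* Denote by $\vartheta(x)$ the inner double integral in $\Theta$. Then $|v(x+\tau)-v(x)|\le\vartheta(x)+L|\tau|$, which gives (2.6). By the triangle inequality,

$$\int_S\int_S|H(x,s_1)-H(x,s_2)|\,\nu_x(\mathrm ds_1)\,\nu_x(\mathrm ds_2)\le2\vartheta(x).$$

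Since $\liminf\Theta(B,\varepsilon a)=0$, the left-hand side vanishes a.e. in $B$. Thus $H(x,\cdot)$ is constant on $\operatorname{supp}\nu_x$. So is $\mathcal H(x,\cdot)$ by (2.5), and hence so is $h(x,\cdot)$. □

If the singular points form a null set, any measurable selection $u(x)\in\operatorname{supp}\nu_x$ is therefore an ordinary optimal control with the same state.

**Lemma 2.** *Let $0<\rho\le\Theta(B,\tau)/(2n)$. There are relaxed controls $\nu^+$ and $\nu^-$, equal to $\nu$ outside $B$ and outside $B+\tau$ respectively, such that*

$$
(2.7)\quad\begin{gathered}\Big|\int d^+\Big|\ge\frac\rho{\sqrt n},\qquad\int|d^\pm|\le(1+L|\tau|)\rho,\\ \Big|\int(d^++d^-)\Big|\le L|\tau|\rho,\qquad 0\le\int e^\pm\le L_1|\tau|\rho .\end{gathered}
$$

*Here $L_1:=L(1+\sup|\lambda|)+\operatorname{Lip}\lambda$, computed on $B\cup(B+\tau)$. If $H$ does not depend on $x$, then $\int d^-=-\int d^+$.*

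*Proof.* The $2n$ cones $\{w:\pm w_i\ge|w|/\sqrt n\}$ cover $\mathbb R^n$. Hence for one of them, say $K$, the triples $(x,s,\tilde s)$ with $[H](x)\in K$ contribute at least $\rho$ to $\Theta(B,\tau)$. For $x\in B$, let $\pi_x$ be $\sigma$ times the restriction of $\nu_x\otimes\nu_{x+\tau}$ to the corresponding pairs $(s,\tilde s)$. Choose the constant $\sigma\in(0,1]$ so that

$$\int_B\int|[H](x)|\,\mathrm d\pi_x\,\mathrm dx=\rho .$$

The marginals of $\pi_x$ have equal mass and satisfy $\pi^1_x\le\nu_x$ and $\pi^2_x\le\nu_{x+\tau}$. Therefore

$$\nu^+_x:=\nu_x-\pi^1_x+\pi^2_x,\qquad\nu^-_{x+\tau}:=\nu_{x+\tau}-\pi^2_x+\pi^1_x\qquad(x\in B)$$

are probability measures. We have

$$d^+(x)=\int[H](x)\,\mathrm d\pi_x,\qquad d^-(x+\tau)=-\int[H](x+\tau)\,\mathrm d\pi_x .$$

The choice of $K$ and (2.2) give all the assertions on $d^\pm$. Moreover, by (2.2),

$$e^+(x)+e^-(x+\tau)=\int\big([\mathcal H](x)-[\mathcal H](x+\tau)\big)\,\mathrm d\pi_x\le L_1|\tau|\int|[H](x)|\,\mathrm d\pi_x .$$

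Both terms on the left are nonnegative by (2.5), so integration over $B$ bounds each of them. □

**Lemma 3.** *Let $x_1,\dots,x_k$ be distinct singular points. There are nonzero vectors $\xi_1,\dots,\xi_k\in\mathbb R^n$ and a sequence $\rho\downarrow0$ with the following property. For every $\theta\in\mathbb R^k$ with $\sum|\theta_i|\le1$ there are relaxed controls $\nu^\rho$, differing from $\nu$ only in neighbourhoods that shrink to $\{x_1,\dots,x_k\}$, such that*

$$
(2.8)\quad\int|d^\rho|\le2\rho,\qquad\int e^\rho=o(\rho^2),\qquad\frac{d^\rho}\rho\to\mu_\theta:=\sum_{i=1}^k\theta_i\xi_i\delta_{x_i}\ \text{ weakly* as measures.}
$$

*If $H$ does not depend on $x$ and $k>n$, then for some $\theta\ne0$, and along a subsequence, one can have in addition $\int d^\rho=0$.*

*Proof.* Fix $i$, and let $B_j$ be the ball with centre $x_i$ and radius $1/j$, for large $j$. There are finitely many coordinate vectors, and $\Theta$ is monotone in the ball. Hence a single coordinate vector $a$ satisfies $\Theta(B_j,\varepsilon a)/\varepsilon\to\infty$ as $\varepsilon\downarrow0$ for all $j$. Choose $\rho_j$ strictly decreasing to $0$ such that

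$$\Theta(B_j,\rho a/j)\ge2n\rho\qquad\text{for }0<\rho\le\rho_j .$$

For $\rho\in(\rho_{j+1},\rho_j]$, apply Lemma 2 with $B=B_j$ and $\tau=\rho a/j$. This gives controls $\nu_i^\pm$ for *every* small $\rho$, so the same $\rho$ can be used at all the points. As $\rho\downarrow0$ we have $j\to\infty$. By (2.7), both $\int e_i^\pm$ and $\int(d_i^++d_i^-)$ are $o(\rho^2)$. Along a sequence common to all $i$, we have $\rho^{-1}\int d_i^+\to\xi_i\neq0$, and then $d_i^\pm/\rho\to\pm\xi_i\delta_{x_i}$. The convex combination

$$\nu^\rho:=\nu+\sum_{\theta_i\ne0}|\theta_i|\,\big(\nu_i^{\operatorname{sign}\theta_i}-\nu\big)$$

satisfies (2.8).

In the last case, the $k>n$ vectors $\int d_i^+=-\int d_i^-$ are linearly dependent. Choose $\theta^\rho$ with $\sum|\theta_i^\rho|=1$ and $\sum\theta_i^\rho\int d_i^+=0$. Use it in place of $\theta$, and pass to a subsequence along which $\theta^\rho$ converges. □

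Our first result concerns global concavity. Suppose that, for some $\alpha>0$ and all $\tilde\nu$,

$$
(2.9)\quad R_g+\lambda R_G\le-\alpha|z|^2\ \text{ on }[0,T],\qquad R_\varphi\le0 .
$$

By the estimates in the proof of [13; Lemma 2], this holds if $\varphi=0$ and the modulus of concavity of $g$ exceeds the threshold [13; (2.9)] by $\alpha$. Let $A$ be a Lipschitz constant of all the maps $G(t,\cdot)$ on a ball containing all states, and compute $L_1$ on $[0,T]$.

**Proposition 1.** *Let (2.1), (2.2) and (2.9) hold. Then there are no singular times in $(0,T)$, and for every $t\in(0,T)$*

$$
(2.10)\quad\operatorname*{ess\,Var}_{(0,t)}v\le LT+\frac{2n^2L_1(1+AT)^2}{\alpha\,(T-t)} .
$$

*Proof.* Let $B=(t_1,t)$ with $t_1>0$, let $\tau>0$ be small, and suppose $\rho:=\Theta(B,\tau)/(2n)>0$. For the control $\nu^+$ of Lemma 2, (2.4) and (2.9) give

$$\alpha\|z\|_{L^2}^2\le\int e^+\le L_1\tau\rho .$$

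Let $\chi=1$ on $[0,t]$, and let $\chi$ decrease linearly to $\chi(T)=0$. Since $d^+$ vanishes outside $B$, the state equation yields

$$\frac\rho{\sqrt n}\le\Big|\int_0^T\chi d^+\Big|=\Big|\int_0^T\dot\chi z+\chi\big(G(\cdot,\tilde y)-G(\cdot,y)\big)\Big|\le\frac{1+AT}{\sqrt{T-t}}\,\|z\|_{L^2}.$$

Combining the two estimates,

$$\Theta(B,\tau)\le\frac{2n^2L_1(1+AT)^2}{\alpha(T-t)}\,\tau .$$

Now use (2.6) and let $t_1\downarrow0$. □

For the local result, let $\Pi$ be the second-order adjoint matrix, familiar from needle variations (see e.g. Lou [11]):

$$\dot\Pi=-G'(t,y)^\top\Pi-\Pi\,G'(t,y)-P,\qquad\Pi(T)=\varphi''(y(T)).$$

**Proposition 2.** *Let (2.1) and (2.2) hold.*

*(i) Every $t\in(0,T)$ at which $\Pi(t)$ is negative definite is regular.*

*(ii) Let $P$ be negative definite at every point of an interval $J=(a,b)\subset(0,T)$. Then the number of singular times in $J$ is at most the number of positive eigenvalues of $\Pi(b)$. In particular, $v$ is locally of bounded variation in $J$ outside at most $n$ times.*

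*Proof.* Let $t_1<\dots<t_k$ be singular, and take $\nu^\rho$ from Lemma 3. Let $\Psi(t,t')$ be the transition matrix of $\dot\zeta=G'(t,y)\zeta$. Gronwall's inequality gives $\|z^\rho\|_\infty=O(\rho)$. Since $\dot z^\rho=G'z^\rho+d^\rho+O(\rho^2)$, it follows from (2.8) that

$$\frac{z^\rho(t)}\rho\to\zeta(t):=\sum_{t_i\le t}\theta_i\Psi(t,t_i)\xi_i$$

boundedly for $t\notin\{t_1,\dots,t_k\}$. Divide (2.4) by $\rho^2/2$ and pass to the limit. After $t_k$, the derivative of $\Pi\zeta\cdot\zeta$ is $-P\zeta\cdot\zeta$. So for every $b\in[t_k,T]$,

$$
(2.11)\quad 0\le\int_0^TP\zeta\cdot\zeta+\varphi''(y(T))\zeta(T)\cdot\zeta(T)=\int_{t_1}^bP\zeta\cdot\zeta+\Pi(b)\zeta(b)\cdot\zeta(b).
$$

With $k=1$ and $b=t_1$ we get $\Pi(t_1)\xi_1\cdot\xi_1\ge0$, which proves (i).

In case (ii), let all $t_i$ lie in $J$ and let $\theta\ne0$. Then $\zeta\neq0$ just after the first $t_i$ with $\theta_i\ne0$, so the last integral in (2.11) is negative. Consequently $\Pi(b)\zeta(b)\cdot\zeta(b)>0$. By homogeneity, the linear map $\theta\mapsto\zeta(b)$ is injective on $\mathbb R^k$, and $\Pi(b)$ is positive definite on its range. This bounds $k$. □

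**Remark.** If $H$ is independent of $t$ and $H(S)$ is finite, then $v$ has only finitely many switchings on each compact interval of regular times. If the maps $H(t,\cdot)$ have uniformly Lipschitz inverses, the proof of Lemma 1 shows that $u$ itself has bounded variation near regular times.

Our examples use an elementary inequality. Let $0\le f\le3$ and $w\ge0$ on a set $E$, and suppose $|E\cap\{w<\varepsilon\}|\le K\varepsilon$ for all $\varepsilon>0$. Then $\int_Ef\le3K\varepsilon+\varepsilon^{-1}\int_Ewf$, and optimizing in $\varepsilon$ gives

$$
(2.12)\quad\Big(\int_Ef\Big)^2\le12K\int_Ewf .
$$

**Example 1** (the rate in (2.10) and the number $n$ are sharp). Let $n=T=1$, $S=\{-1,1\}$, $G=0$, $H(t,s)=s$ and $t_0\in(0,1]$. On
$$I_k:=\Big\{t:\ \frac1{k+1}<|t-t_0|<\frac1k\Big\},\qquad k\ge1,$$
put $\psi(t):=(-1)^k\operatorname{dist}(t,\partial I_k)$, and put $\psi:=0$ elsewhere. This function is Lipschitz. Let $\bar y$ be the state of $\bar u:=\operatorname{sign}\psi$, and take

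$$h=-\psi(t)s,\qquad g=-\alpha(r-\bar y(t))^2,\qquad\varphi=\beta(r-\bar y(1))^2 .$$

With $z$ and $d$ measured from $\bar u$,

$$\Phi(\tilde\nu)-\Phi(\bar u)=\int|\psi||d|-\alpha\int z^2+\beta z(1)^2 .$$

Extend $d$ by zero and let $m_k:=\int_{I_k}|d|$. By (2.12), $\sum m_k^2\le48\int|\psi||d|$. On the left component of $I_k$ we have $|z|\le m_1+\dots+m_k$. On the right one, the same holds with $|z(1)|$ added. Hardy's inequality $\sum k^{-2}(m_1+\dots+m_k)^2\le4\sum m_k^2$ now gives

$$\int_0^1z^2\le C\int|\psi||d|+2z(1)^2,$$

and the last term is not needed if $t_0=1$. Fix $\alpha>0$ small.

For $t_0=1$ and $\beta=0$, condition (2.9) holds and $\bar u$ is the unique solution. It switches about $1/(1-t)$ times in $(0,t)$.

For $t_0<1$ and $\beta=1$, again $\bar u$ is the unique solution, $P=-2\alpha$, and the variation is infinite near $t_0$. The product of $n$ such problems with distinct $t_0$ has $n$ singular times.

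Mere concavity would not suffice for Proposition 1. If $g=\varphi=0$ in this example, then $\operatorname{sign}\psi$ is optimal for every Lipschitz $\psi$ that is nonzero a.e.

## 3. A generalization: unbounded controls and fixed ends.

We turn to the problem of Cellina and Colombo [7], who give conditions for the existence of its solutions:

$$
(\mathsf P_0)\quad\text{Minimize }\int_0^Tg(t,y)+h(\dot y)\,\mathrm dt\quad\text{over }y\in W^{1,1}(0,T;\mathbb R^n),\ \ y(0)=y_0,\ \ y(T)=y_T .
$$

**Proposition 3.** *Let $g$ satisfy (2.1), with $g''$ negative definite everywhere. Let $h:\mathbb R^n\to\mathbb R$ be continuous, with $h(s)/|s|\to\infty$ as $|s|\to\infty$. Then every solution $y$ of $(\mathsf P_0)$ is Lipschitz, and $\dot y$ is locally of bounded variation in $(0,T)$ outside at most $n$ times.*

*Proof.* Put $q(t):=\int_t^Tg'(t',y(t'))\,\mathrm dt'$. By the concavity of $g$, the function $\dot y$ minimizes $\int h(u)+q\cdot u$ subject to $\int u=y_T-y_0$. The value of this problem is a finite function of the prescribed integral, and it is convex by Lyapunov's theorem. Hence it has a subgradient $-c$ at $y_T-y_0$. With $\lambda:=q+c$, it follows that $\dot y(t)$ minimizes $h(s)+\lambda(t)\cdot s$ over $\mathbb R^n$ for a.a. $t$. By superlinearity, $\dot y$ takes its values in a closed ball $S$.

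Thus (2.5) holds for $\nu_t=\delta_{\dot y(t)}$ and $H(t,s)=s$, and Lemmas 1–3 apply.

Let $\tilde\nu$ be a relaxed control with $\int d=0$. Lyapunov's theorem, applied on fine partitions, gives ordinary controls with the same end point and the same integral of $h$, whose states converge uniformly to $\tilde y$. So $\Phi(\tilde\nu)\ge\Phi(\nu)$, and (2.4) holds with $R_G=R_\varphi=0$.

If there were $n+1$ singular times, the last part of Lemma 3 would provide such controls. As in (2.11), we would obtain $\int g''(t,y)\zeta\cdot\zeta\ge0$ for $\zeta(t)=\sum_{t_i\le t}\theta_i\xi_i$. This is impossible, since $\zeta$ is nonzero on an interval. □

Exceptional times are not an artefact of time-dependent data.

**Example 2** (an autonomous problem with chattering). We work on $[-1,1]$, with $n=2$ and $g(r)=r_1-\alpha|r|^2$, where $0<\alpha\le1/40$. Put

$$\bar u:=(-1,0)\ \text{ on }I_-:=(-1,0),\qquad\bar u:=(2^{-k},(-1)^k)\ \text{ on }I_k:=(2^{-k-1},2^{-k}),\quad k\ge0 .$$

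Let $S$ be the closure of the range of $\bar u$, and let $D(s):=\operatorname{dist}(s,S)$. Define

$$\bar y(t):=\int_0^t\bar u,\qquad\lambda(t):=-\int_0^tg'(\bar y),\qquad f_s(t):=\int_0^t\dot\lambda\cdot(\bar u-s),$$

$$h(s):=\max_{|t|\le1}f_s(t)+2\|\lambda\|_\infty D(s)+D(s)^2 .$$

Then $h$ is continuous and superlinear. We claim that, for small $\alpha$, $\bar y$ is the unique minimizer with its own end points.

Let $s$ be the value of $\bar u$ on one of the intervals, say $I$. We have

$$\dot f_s=s_1-\bar u_1+2\alpha\,\bar y\cdot(\bar u-s),$$

which vanishes on $I$. Outside $I$ we have $|s_1-\bar u_1|\ge\frac12|\bar u_1|$, while the last term is at most $6\sqrt2\,\alpha|t|\le\frac14|\bar u_1|$ in absolute value. As $\bar u_1$ is nondecreasing, $f_s$ increases to the left of $I$ and decreases to the right of $I$, with $|\dot f_s|\ge\frac14|\bar u_1|$.

Hence $E(t,s):=h(s)-f_s(t)$ vanishes for $s=\bar u(t)$. If $I(t)$ is the interval containing $t$, then

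$$E(t,s)\ge\tfrac14|\bar u_1(t)|\operatorname{dist}(t,\partial I(t))\qquad\text{for }s\in S\setminus\{\bar u(t)\},$$

where the limit points of $S$ are covered by continuity. For general $s$, with a nearest point $\hat s\in S$, we have $E(t,s)\ge E(t,\hat s)+D(s)^2$.

Consider a competitor $\bar y+z$ with derivative $u$ and $z(\pm1)=0$. Integration by parts shows that its cost exceeds that of $\bar y$ by

$$\int E(t,u)-\alpha\int|z|^2 .$$

Choose $\hat u$ measurably. Let $m_-$ and $m_k$ be the integrals of $|\hat u-\bar u|$ over $I_-$ and $I_k$, and let $m_*:=\int D(u)$. By (2.12),

$$\int E(t,u)\ge c\Big(m_-^2+m_*^2+\sum2^{-k}m_k^2\Big)$$

with $c>0$ independent of $\alpha$. On the other hand, $|z|\le m_*+m_-$ on $I_-$, and $|z|\le m_*+m_0+\dots+m_k$ on $I_k$. Young's convolution inequality gives $\sum2^{-k}(m_0+\dots+m_k)^2\le C\sum2^{-k}m_k^2$. Therefore $\int|z|^2\le C\int E(t,u)$, with $C$ independent of $\alpha$, and the claim follows. The derivative $\bar u$ has infinite variation near the interior time $0$.

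## 4. A generalization: distributed-parameter problems.

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain. Consider

$$
(\mathsf P')\quad\begin{cases}\text{Minimize}&\displaystyle\int_\Omega g(x,y(x))+h(x,u(x))\,\mathrm dx&\text{(cost functional)}\\ \text{subject to}&\Delta y=G(x,y)+H(x,u),\quad y\in W^{1,2}_0(\Omega),&\text{(state equation)}\\ &u(x)\in S\ \text{ for a.a. }x.&\text{(control constraints)}\end{cases}
$$

The state is scalar, so $n=1$. We assume that

$$
(4.1)\quad\begin{gathered}g,g',g'',G,G',G''\text{ are continuous on }\overline\Omega\times\mathbb R,\qquad G'\ge0,\\ h,H\text{ are continuous on }\overline\Omega\times S\text{ and satisfy (2.2)}.\end{gathered}
$$

The problem is relaxed as before, and $\nu$ is again any optimal relaxed control. All states are uniformly bounded and continuous in $\Omega$. With $c:=G'(x,y)$, the adjoint state $\lambda\in W_0^{1,2}(\Omega)$ solves

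$$\Delta\lambda-c\lambda=g'(x,y).$$

It is bounded and locally Lipschitz. Define $\mathcal H$ and $P$ as in (2.3). Green's formula gives (2.4) on $\Omega$, without $R_\varphi$.

The difference of two states solves $\Delta z-\tilde cz=d$, where $\tilde c\ge0$ is a difference quotient of $G$. By comparison,

$$
(4.2)\quad|z(x)|\le\int_\Omega\Gamma(x-x')\,|d(x')|\,\mathrm dx' .
$$

Here $\Gamma$ is the fundamental solution of $-\Delta$, normalized for $N=2$ to be nonnegative on $\Omega-\Omega$. In particular, (2.5) follows as before, and Lemmas 1–3 apply. The region of concavity is the open set

$$\mathcal O:=\{x\in\Omega:\ P(x)<0\}.$$

**Proposition 4.** *Let (4.1) hold.*

*(i) If $P\le0$ throughout $\Omega$, then $v\in BV_{\rm loc}(\mathcal O)$.*

*(ii) If $N\ge4$, then $v\in BV_{\rm loc}(\mathcal O)$, whatever the sign of $P$ elsewhere.*

*(iii) If $N\le3$, the set $\Sigma$ of singular points has no accumulation point in $\mathcal O$, and $v\in BV_{\rm loc}(\mathcal O\setminus\Sigma)$.*

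*Proof.* Fix concentric balls $B_1\Subset B_2\Subset\mathcal O$ and $\alpha>0$ with $P\le-\alpha$ on $B_2$. Let $x_1,\dots,x_k\in B_1$ be singular. Take $\nu^\rho$ from Lemma 3 and put $\zeta^\rho:=z^\rho/\rho$.

The functions $d^\rho$ are uniformly bounded and tend to $0$ in $L^1$. By (4.2), $z^\rho\to0$ uniformly, and so $\tilde c\to c$ uniformly. By (4.2) and (2.8), $\zeta^\rho$ is bounded in $L^\infty(\Omega\setminus B_2)$. Dividing (2.4) by $\rho^2/2$, we get for small $\rho$

$$
(4.3)\quad\frac\alpha2\int_{B_2}(\zeta^\rho)^2\le\int_{\Omega\setminus B_2}P\,(\zeta^\rho)^2+o(1).
$$

Thus $\zeta^\rho$ is bounded in $L^2(\Omega)$.

For $f\in C_c^\infty(\Omega)$, let $w_f\in W_0^{1,2}(\Omega)$ solve $\Delta w_f-cw_f=f$. This function is bounded and continuous in $\Omega$, and

$$\int\zeta^\rho f=\int w_f\Big(\frac{d^\rho}\rho+(\tilde c-c)\zeta^\rho\Big)\to\int w_f\,\mathrm d\mu_\theta .$$

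Hence $\zeta^\rho$ converges weakly in $L^2(\Omega)$ to a function $\zeta_\theta$ that depends linearly on $\theta$. In the sense of distributions,

$$
(4.4)\quad\Delta\zeta_\theta-c\zeta_\theta=\mu_\theta .
$$

For (i) and (ii), take $k=1$ and $\theta=1$. In case (i), (4.3) gives $\zeta_\theta=0$ on $B_2$, which contradicts (4.4). In case (ii), (4.4) shows that $\zeta_\theta+\xi_1\Gamma(\cdot-x_1)$ has its Laplacian in $L^2$, so it belongs to $W^{2,2}_{\rm loc}(\Omega)$. Then $\Gamma$ is square integrable near the origin, which is false for $N\ge4$. In both cases $\mathcal O$ contains no singular point.

For (iii), fix a smooth $\chi$ with $\chi=0$ on $B_1$ and $\chi=1$ outside $B_2$. For small $\rho$ we have $\chi d^\rho=0$. Testing the equation of $\zeta^\rho$ with $\chi^2\zeta^\rho$ therefore yields

$$\int|\nabla(\chi\zeta^\rho)|^2\le\int|\nabla\chi|^2(\zeta^\rho)^2\le C\int_{B_2}(\zeta^\rho)^2 .$$

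By Rellich's theorem, $\chi\zeta^\rho\to\chi\zeta_\theta$ strongly in $L^2(\Omega)$. Combining this estimate with (4.3) and passing to the limit, we obtain

$$
(4.5)\quad\int_\Omega|\nabla(\chi\zeta_\theta)|^2+\int_{B_2}\zeta_\theta^2\le C_0\int_\Omega(\chi\zeta_\theta)^2 .
$$

The constant $C_0$ depends only on $\alpha$, $\chi$ and $\|P\|_\infty$, and not on the points or their number. By homogeneity, (4.5) holds for all $\theta\in\mathbb R^k$.

If $\chi\zeta_\theta=0$, then $\zeta_\theta=0$ on $B_2$ by (4.5), and $\theta=0$ by (4.4). So the functions $\chi\zeta_\theta$ form a $k$-dimensional subspace of $W_0^{1,2}(\Omega)$ on which the Rayleigh quotient is at most $C_0$. By the min-max principle, $k$ is at most the number of Dirichlet eigenvalues of $-\Delta$ not exceeding $C_0$. Hence $\Sigma\cap B_1$ is finite, and Lemma 1 completes the proof. □

If the concavity condition [13; (4.5)] holds with strict inequality, then $\mathcal O=\Omega$ and case (i) applies. If $H$ is independent of $x$ and $H(S)$ is finite, the level sets of $v$ have finite perimeter near every regular point. The restriction on the dimension in (ii) cannot be relaxed.

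**Example 3** (infinite perimeter for $N=2,3$). Let $\Omega$ be the unit ball, $S=\{-1,1\}$, $G=0$ and $H(x,s)=s$. Put $r_k:=k^{-2/(2N-1)}$, so that

$$\sum r_k^N<\infty,\qquad\sum r_k^{N-1}=\infty .$$

On the shell $A_k:=\{r_{k+1}<|x|<r_k\}$ let $\psi:=(-1)^k\operatorname{dist}(x,\partial A_k)$, and let $\psi:=0$ elsewhere. Let $\bar y$ be the state of $\bar u:=\operatorname{sign}\psi$.

The Dirichlet solution $\mathcal G$ of $\Delta\mathcal G=\delta_0$ belongs to $L^2(\Omega)$, because $N\le3$. We can therefore choose $a\in C(\overline\Omega)$ with $a(0)<0$ and $\int a\,\mathcal G^2>0$. Take

$$h=-\psi(x)s,\qquad g=\beta a(x)(r-\bar y(x))^2,\qquad\beta>0 .$$

Then

$$\Phi(\tilde\nu)-\Phi(\bar u)=\int|\psi||d|+\beta\int az^2 .$$

Write $z=(\int d)\,\mathcal G+z_1$. The choice of $a$ and Young's inequality give $\int az^2\ge-C\|z_1\|_{L^2}^2$. For $f\in L^2(\Omega)$ and the Dirichlet solution $w$ of $\Delta w=f$, we have

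$$\int z_1f=\int(w-w(0))\,d .$$

The embedding $W^{2,2}\subset C^{0,1/2}$ thus yields $\|z_1\|_{L^2}\le C\int|x|^{1/2}|d|$. For $m_k:=\int_{A_k}|d|$, (2.12) gives $m_k^2\le Cr_k^{N-1}\int_{A_k}|\psi||d|$. Consequently,

$$\|z_1\|_{L^2}^2\le C\Big(\sum r_k^{1/2}m_k\Big)^2\le C\Big(\sum r_k^N\Big)\Big(\sum r_k^{1-N}m_k^2\Big)\le C\int|\psi||d| .$$

For small $\beta$, the control $\bar u$ is therefore the unique solution. Here $P=2\beta a$, so $0\in\mathcal O$. Yet $\{\bar u=1\}$ has infinite perimeter in every neighbourhood of $0$.

## References.

1. A.A. Agrachev, R.V. Gamkrelidze, *Symplectic geometry for optimal control.* In: Nonlinear Controllability and Optimal Control (Ed. H.J. Sussmann), Dekker, New York, 1990, pp. 263–277.
2. A.A. Agrachev, M. Motta, *Second order optimality conditions for piecewise regular extremals in optimal control.* arXiv:2607.10434.
3. E.J. Balder, *New existence results for optimal controls in the absence of convexity: the importance of extremality.* SIAM J. Control Optim. **32** (1994), 890–916.
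4. F. Boarotto, M. Sigalotti, *Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities.* arXiv:1705.10055.
5. G. Buttazzo, J. Casado-Díaz, F. Maestre, *Optimization problems for elliptic PDEs.* arXiv:2601.01591.
6. M. Caponigro, R. Ghezzi, B. Piccoli, E. Trélat, *Regularization of chattering phenomena via bounded variation control.* arXiv:1303.5796.
7. A. Cellina, G. Colombo, *On a classical problem of the calculus of variations without convexity assumptions.* Ann. Inst. H. Poincaré Anal. Non Linéaire **7** (1990), 97–106.
8. C. Christof, G. Wachsmuth, *No-gap second-order conditions via a directional curvature functional.* SIAM J. Optim. **28** (2018), 2097–2130.
9. L. Ferreri, I. Mazari-Fouquer, R. Prunier, *Unstable free boundary problems in optimal control theory: existence and regularity.* arXiv:2605.00694.
10. A.T. Fuller, *Relay control systems optimized for various performance criteria.* Proc. First IFAC Congress (Moscow, 1960), Vol. 1, Butterworths, London, 1961, pp. 510–519.
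11. H. Lou, *Second-order necessary/sufficient conditions for optimal control problems in the absence of linear structure.* Discrete Contin. Dyn. Syst. Ser. B **14** (2010), 1445–1464.
12. R. Monneau, G.S. Weiss, *An unstable elliptic free boundary problem arising in solid combustion.* Duke Math. J. **136** (2007), 321–341.
13. T. Roubíček, *Existence results for some nonconvex optimization problems governed by nonlinear processes.* In: Variational Calculus, Optimal Control and Applications (Eds. W.H. Schmidt, K. Heier, L. Bittner, R. Bulirsch), ISNM **124**, Birkhäuser, Basel, 1998, pp. 87–96.
14. J. Warga, *Optimal Control of Differential and Functional Equations.* Academic Press, New York, 1972.
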